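# LIPSCHITZ RETRACTIONS AND SELECTIONS FOR WEAK SHARP MINIMA OF SMOOTH SEMI-INFINITE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semi-infinite optimization problems on a Euclidean space with a compact index set and continuously differentiable data. We prove that a solution is a local weak sharp minimum if and only if some Lipschitz map sends a neighborhood of it into the solution set and moves each point by at most a multiple of its residual. The Lipschitz constant can be taken arbitrarily close to 1, and neither convexity nor a further constraint qualification is needed. If the data are Lipschitz in a parameter and the weak sharp minimum is uniform in that parameter, then the map is Lipschitz in the parameter too. A Lipschitz selection of optimal solutions then passes through every nearby solution. The proofs extend two tools of convex analysis, the Steiner point and the nonexpansive projection, to subsmooth sets in finite dimensions. As an application, we obtain a Lipschitz implicit function theorem for Robinson stable systems of smooth inequalities on a Banach space, again with a compact index set and Lipschitz dependence on the parameter.

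**Key words.** semi-infinite optimization, weak sharp minima, calmness, subsmooth set, Lipschitz retraction, Lipschitz selection

**AMS subject classifications.** 90C34, 90C31, 49J53, 54C65

## 1. Introduction.

Weak sharp minima [4] extend sharp minima to problems whose solutions are not isolated. Like the related notions of error bound and calmness, they are a standard hypothesis in sensitivity analysis. For nonconvex semi-infinite problems with smooth data, Zheng and Yang [22] characterized them through normal and tangent cones of the solution set, improving calmness results of Henrion and Outrata [8]. Further characterizations and formulas for the best constants can be found in [7, 13, 21].

These results estimate the distance to the solution set. They do not say whether a solution realizing the estimate can be chosen as a Lipschitz function of the point and of the data, as it can for regular equations by the implicit function theorem. For convex problems in finite dimensions the answer is yes, because the projection onto a convex set is nonexpansive and the Steiner point depends on a convex set in a Lipschitz way. Without convexity the projection can be discontinuous, and a Lipschitz solution mapping may have no continuous selection (Examples 4.1 and 4.2).

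We will show that weak sharpness nevertheless gives a positive answer for the problem

$$(\mathrm{SIP}_p)\qquad \min f(p,x)\ \text{ subject to }\ \phi(p,x,y)\le 0\ \text{ for all } y\in Y.$$

Here $x$ belongs to a Euclidean space $X$, the parameter $p$ belongs to a metric space $(\Omega,d_\Omega)$, and $Y$ is a nonempty compact topological space. We assume the following.

(P1) The functions $f,\phi$ and their derivatives $f'_x,\phi'_x$ are jointly continuous.

(P2) Each point of $\Omega\times X$ has a neighborhood on which $f$ and $\phi$ are Lipschitz in $p$, uniformly in $x$ and $y$.

Let $Z(p)$ be the feasible set. To treat local solutions, fix a compact set $D\subset X$. Let $\operatorname{val}(p)$ and $S(p)$ be the minimum value and the set of minimizers of $f(p,\cdot)$ on $Z(p)\cap D$, and put

$$\psi(p,x):=f(p,x)-\operatorname{val}(p)+\max_{y\in Y}[\phi(p,x,y)]_+ .$$

We call $\bar x\in S(\bar p)\cap\operatorname{int}D$ a *uniform local weak sharp minimum at $\bar p$*, with constant $\eta>0$, if $S(p)\neq\emptyset$ and

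$$\eta\, d(x,S(p))\le\psi(p,x)\tag{1.1}$$

for all $(p,x)$ near $(\bar p,\bar x)$. When $\Omega$ is a single point and $D$ is a small ball about $\bar x$, this is the notion of [22]. Uniformity in a parameter goes back to Ye and Zhu [20].

Our main result, Theorem 4.1, states that under (P1), (P2), and (1.1), for every $\lambda\in(0,1)$ there are a constant $L$ and a map $r$, defined near $(\bar p,\bar x)$, such that $r(p,x)\in S(p)$,

$$\|r(p,x)-r(p',x')\|\le(1+\lambda)\|x-x'\|+L\,d_\Omega(p,p'),\tag{1.2}$$

and

$$\|r(p,x)-u\|\le\lambda\, d(x,S(p))\quad\text{for every point $u$ of $S(p)$ nearest to } x.\tag{1.3}$$

Thus $r$ fixes the solutions and realizes (1.1) with an arbitrarily small loss in the constant. Neither inequality holds in general with $\lambda=0$.

The result rests on two theorems about subsmooth subsets of a Euclidean space. Theorem 3.1 gives a Lipschitz substitute for the Steiner point, and Theorem 3.2 gives an almost nonexpansive substitute for the projection. They imply that every closed subsmooth set is locally a $(1+\lambda)$-Lipschitz retract. They also imply that a Lipschitz multifunction on a bounded convex set has a Lipschitz selection if its values are closed and uniformly prox-regular.

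The closest earlier results are the following.

- Lipschitz parametrizations of convex-valued multifunctions are due to Łojasiewicz and Ornelas; see [1, Chapter 9]. From that theory we borrow the Steiner point, the integration by parts behind its Lipschitz property, and the device of intersecting a set with a ball whose radius is twice the distance to it.
- For nearly convex sets, Michael [14] and Repovš and Semenov [16] obtained continuous selections and retractions. Dontchev [5] obtained continuous calm selections under metric regularity and a convexity assumption.
- The projection onto a prox-regular set is locally Lipschitz in the point [6, 15]. This covers problems with $C^2$ data and no parameter. As a function of the set, however, the projection is only Hölder continuous, even for convex sets. Ivanov and Balashov [10] obtained Lipschitz parametrizations for nonconvex values under a smoothness assumption on the values.
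- The projection onto a subsmooth set is almost nonexpansive when one of the two points lies in the set [9].

We know of no earlier Lipschitz retraction theorem for general subsmooth sets. Successive approximation, as in [14], runs through infinitely many scales and can increase the Lipschitz constant at each one. We reach the set in $\dim X$ steps instead, by slicing it with hyperplanes and using induction on the dimension.

Section 2 collects the tools we need, and section 3 proves the theorems on subsmooth sets. Section 4 treats weak sharp minima and gives examples that limit the results. Section 5 applies them to calmness and Robinson stability.

## 2. Preliminaries.

Until section 5, $X=\mathbb R^m$. We write $B[x,\rho]$ for a closed ball, $x_i$ for the $i$th coordinate of $x$, and $d_H$ for the Hausdorff distance. For a closed set $A$, let $P_A(x)$ be the set of points of $A$ nearest to $x$. Let $\hat N(A,a)$ and $N(A,a)$ be the Fréchet and limiting normal cones. The following facts are standard (cf. [18, Example 6.16 and Theorems 8.15 and 6.42]).

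PROPOSITION 2.1. *Let $A,C\subset X$ be closed.*

(i) *If $u\in P_A(x)$, then $x-u\in\hat N(A,u)\subset N(A,u)$.*

(ii) *If $b$ minimizes a finite convex function $g$ over $A$, then $0\in\partial g(b)+N(A,b)$.*

(iii) *If $b\in A\cap C$ and $N(A,b)\cap(-N(C,b))=\{0\}$, then $N(A\cap C,b)\subset N(A,b)+N(C,b)$.*

For a closed convex set $C$, the subdifferential $\partial d(\cdot,C)(b)$ equals $N(C,b)\cap B[0,1]$ if $b\in C$. Otherwise it consists of the unit vector in the direction of $b-P_C(b)$.

The Steiner point $\operatorname{St}(K)$ of a nonempty compact convex set $K\subset\mathbb R^m$ has the following properties (cf. [19, sections 1.7 and 5.4] and [1, section 9.4]).

PROPOSITION 2.2. *The map $\operatorname{St}$ commutes with translations and positive dilations. The point $\operatorname{St}(K)$ lies in the relative interior of $K$, and $\|\operatorname{St}(K)-\operatorname{St}(K')\|\le m\,d_H(K,K')$.*

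We say that a closed set $A$ is *$\varepsilon$-subsmooth on* $W\subset X$ if

$$\langle v,b-a\rangle\le\varepsilon\|v\|\,\|b-a\|\quad\text{for all } a,b\in A\cap W\text{ and } v\in N(A,a).\tag{2.1}$$

If $W$ is open, it is enough to check (2.1) for Fréchet normals. Let $\mathcal S_m(\varepsilon)$ be the family of nonempty compact subsets of $\mathbb R^m$ that are $\varepsilon$-subsmooth on $\mathbb R^m$.

We call $A$ *subsmooth at* $\bar x\in A$ if, for every $\varepsilon>0$, it is $\varepsilon$-subsmooth on some neighborhood of $\bar x$. This property is called super-regularity in [12]. It holds for the subsmooth sets of Aussel, Daniilidis, and Thibault [2], who impose the same condition on Clarke normals.

## 3. Lipschitz selections and retractions for subsmooth sets.

We begin with two lemmas, one on averages and one on intersections.

LEMMA 3.1. *Let $A\in\mathcal S_m(\varepsilon)$ with $\varepsilon\le\frac12$, and let $\nu$ be a probability measure on $A$ with barycenter $z$. Then*

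$$d(z,A)\le4\varepsilon\int\|b-a\|\,d\nu(b)\quad\text{for all } a\in A.$$

*Proof.* Take $u\in P_A(z)$ and put $d:=\|z-u\|$. By Proposition 2.1(i) and (2.1),

$$d^2=\int\langle z-u,b-u\rangle\,d\nu(b)\le\varepsilon d\Big(\int\|b-z\|\,d\nu(b)+d\Big).$$

Hence $d\le2\varepsilon\int\|b-z\|\,d\nu$. Since $\|z-a\|\le\int\|b-a\|\,d\nu$, we also have $\int\|b-z\|\,d\nu\le2\int\|b-a\|\,d\nu$. □

LEMMA 3.2. *Let $A$ be nonempty and closed, and suppose that one of the following holds.*

(a) *$C=B[x,\rho]$ with $\rho\ge2d(x,A)$, $\gamma=\frac13$, and $A$ is $\varepsilon$-subsmooth on $B[x,3\rho]$.*

(b) *$C=\{x:x_i=\alpha\}$, $\gamma\in(0,1]$, $A\in\mathcal S_m(\varepsilon)$ is not a singleton, and*

$$\min_{a\in A}a_i+\gamma\operatorname{diam}A\le\alpha\le\max_{a\in A}a_i-\gamma\operatorname{diam}A.$$

*If $\varepsilon\le\gamma/2$, then $A\cap C\in\mathcal S_m(4\varepsilon/\gamma)$ and*

$$d(z,A\cap C)\le\frac6\gamma\big(d(z,A)+d(z,C)\big)\quad\text{for all } z\in X.\tag{3.1}$$

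*Proof.* Case (a) with $\rho=0$ is trivial, and we exclude it. Let $W:=B[x,3\rho]$ in case (a) and $W:=X$ in case (b).

Let $b\in A\cap W$, and let $s\in\partial d(\cdot,C)(b)$ be a unit vector. We claim that there is $a\in A\cap W$ with $a\ne b$ and $\langle s,b-a\rangle\ge\gamma\|b-a\|$.

In case (a), $\beta:=\|b-x\|\ge\rho$ and $s=(b-x)/\beta$. Any $a\in P_A(x)$ satisfies $\langle s,b-a\rangle\ge\beta/2$ and $\|b-a\|\le3\beta/2$. In case (b), let $e_i$ be the $i$th coordinate vector. Either $s=e_i$ and $b_i\ge\alpha$, or $s=-e_i$ and $b_i\le\alpha$. We take $a\in A$ with the smallest or the largest $i$th coordinate, respectively. This proves the claim.

Let $v\in N(A,b)$ and $t\ge0$. Taking the inner product with $(b-a)/\|b-a\|$ and using (2.1), we obtain

$$\|v+ts\|\ge\gamma t-\varepsilon\|v\|\ge(\gamma-\varepsilon)t-\varepsilon\|v+ts\|.$$

Therefore

$$t\le\frac3\gamma\|v+ts\|\quad\text{and}\quad\|v\|\le\frac4\gamma\|v+ts\|.\tag{3.2}$$

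Now let $z\in C$ and $u\in P_A(z)$. Let $b$ minimize $d(\cdot,C)+\frac\gamma4\|\cdot-u\|$ over $A$. Then

$$d(b,C)+\tfrac\gamma4\|b-u\|\le d(u,C)\le d(z,A).$$

In case (a) we have $d(z,A)\le3\rho/2$, so $b\in W$ in both cases. If $b\notin C$, Proposition 2.1(ii) gives $v\in N(A,b)$ and a unit vector $s\in\partial d(\cdot,C)(b)$ with $\|v+s\|\le\gamma/4$. This contradicts (3.2). Hence $b\in A\cap C$ and $\|z-b\|\le(5/\gamma)d(z,A)$. For arbitrary $z\in X$, applying this to $P_C(z)$ gives (3.1).

Finally, let $b,b'\in A\cap C$. By (3.2), Proposition 2.1(iii) applies at $b$. Each $v^*\in N(A\cap C,b)$ is thus the sum of a vector $v\in N(A,b)$ with $\|v\|\le4\|v^*\|/\gamma$ and a vector of $N(C,b)$. Since $C$ is convex,

$$\langle v^*,b'-b\rangle\le\langle v,b'-b\rangle\le\frac{4\varepsilon}\gamma\|v^*\|\,\|b'-b\|.\qquad\square$$

Put $\Pi(A,x):=A\cap B[x,2d(x,A)]$. If $A$ is $\varepsilon$-subsmooth on $B[x,6d(x,A)]$ with $\varepsilon\le\frac16$, then $\Pi(A,x)\in\mathcal S_m(12\varepsilon)$. For two such pairs $(A,x)$ and $(A',x')$, we have $|d(x,A)-d(x',A')|\le d_H(A,A')+\|x-x'\|$. Hence (3.1) gives

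$$d_H\big(\Pi(A,x),\Pi(A',x')\big)\le54\big(d_H(A,A')+\|x-x'\|\big).\tag{3.3}$$

THEOREM 3.1. *For each $m$ there exist $\varepsilon_m\in(0,1]$, $L_m<+\infty$, and a map $\sigma_m:\mathcal S_m(\varepsilon_m)\to\mathbb R^m$ such that*

$$\sigma_m(A)\in A\quad\text{and}\quad\|\sigma_m(A)-\sigma_m(A')\|\le L_m\,d_H(A,A')$$

*for all $A,A'\in\mathcal S_m(\varepsilon_m)$.*

*Proof.* We use induction on $m$. The case $m=0$ is trivial, so let $m\ge1$. For a nonempty compact set $A$, put

$$w_i:=\max_{a\in A}a_i-\min_{a\in A}a_i,\quad w:=\max_i w_i,\quad\theta_i:=\Big[\frac{2w_i}w-1\Big]_+,\quad z^0:=\operatorname{St}(\operatorname{co}A),$$

with $\theta_i:=0$ if $w=0$. Then $\theta_i\in[0,1]$ and $\operatorname{diam}A\le\sqrt m\,w$.

*Step 1: the position of $z^0$.* Consider the compact convex sets $K$ with $\operatorname{diam}K=1$, $\operatorname{St}(K)=0$, and $w_i(K)\ge1/(2\sqrt m)$. They form a compact family for $d_H$. By Proposition 2.2, the continuous functions $\max_{a\in K}a_i$ and $-\min_{a\in K}a_i$ are positive on this family. Hence there is $\gamma\in(0,1]$, depending only on $m$, such that

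$$\min_{a\in A}a_i+2\gamma\operatorname{diam}A\le z^0_i\le\max_{a\in A}a_i-2\gamma\operatorname{diam}A\quad\text{whenever }\theta_i>0.\tag{3.4}$$

Choose $\varepsilon_m=\varepsilon>0$ so small that

$$48\varepsilon/\gamma\le\varepsilon_{m-1}\quad\text{and}\quad4\varepsilon(1+12/\gamma)^m\le\gamma.\tag{3.5}$$

*Step 2: a correction inside one hyperplane.* Call $(A,z)$ *$i$-admissible* if $A\in\mathcal S_m(\varepsilon)$, $\theta_i>0$, and $\|z-z^0\|\le\gamma\operatorname{diam}A$. By (3.4), Lemma 3.2(b) applies to the slice $A_{i,z}:=\{a\in A:a_i=z_i\}$. It gives

$$A_{i,z}\in\mathcal S_m(4\varepsilon/\gamma)\quad\text{and}\quad d(z,A_{i,z})\le(6/\gamma)d(z,A).$$

For two $i$-admissible pairs it also gives

$$d_H(A_{i,z},A'_{i,z'})\le(6/\gamma)\big(d_H(A,A')+\|z-z'\|\big).$$

The set $\Pi(A_{i,z},z)$ belongs to $\mathcal S_m(48\varepsilon/\gamma)$ and lies in the hyperplane $\{x:x_i=z_i\}$. A Fréchet normal taken within this hyperplane is also a Fréchet normal in $\mathbb R^m$. Deleting the $i$th coordinate therefore yields a member of $\mathcal S_{m-1}(\varepsilon_{m-1})$. Apply $\sigma_{m-1}$ to it, restore the coordinate $z_i$, and call the resulting point $\pi_i(A,z)$. Then

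$$\pi_i(A,z)\in A\quad\text{and}\quad\|\pi_i(A,z)-z\|\le(12/\gamma)d(z,A).\tag{3.6}$$

By (3.3) and the induction hypothesis, there is $L'$, depending only on $m$, such that

$$\|\pi_i(A,z)-\pi_i(A',z')\|\le L'\big(d_H(A,A')+\|z-z'\|\big)\tag{3.7}$$

for all $i$-admissible pairs.

*Step 3: definition of $\sigma_m$.* Let $A\in\mathcal S_m(\varepsilon)$. For $i=1,\dots,m$, put

$$z^i:=z^{i-1}+\theta_iu^i,\qquad u^i:=\begin{cases}\pi_i(A,z^{i-1})-z^{i-1}&\text{if }\theta_i>0,\\0&\text{if }\theta_i=0.\end{cases}$$

To see that this is well defined, let $\beta_i:=\|z^i-z^0\|+d(z^0,A)$, so that $d(z^i,A)\le\beta_i$. Lemma 3.1 gives $\beta_0\le4\varepsilon\operatorname{diam}A$, and (3.6) gives $\beta_i\le(1+12/\gamma)\beta_{i-1}$. By (3.5), every pair to which $\pi_i$ is applied is $i$-admissible, and

$$\|u^i\|\le\gamma\operatorname{diam}A\le\sqrt m\,w.\tag{3.8}$$

Define $\sigma_m(A):=z^m$. If $A$ is a singleton, then $z^m=z^0\in A$. Otherwise $\theta_i=1$ for some $i$, and then $z^i\in A$. All later corrections vanish by (3.6), so $\sigma_m(A)\in A$.

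*Step 4: the Lipschitz estimate.* Let $A'\in\mathcal S_m(\varepsilon)$, mark its quantities with primes, and put $h:=d_H(A,A')$. We have $|w_i-w_i'|\le2h$ and $|w-w'|\le2h$. If $w\ge w'>0$, then $|w_i/w-w_i'/w'|\le4h/w$. If $w'=0$, then $w\le2h$. By symmetry, in all cases

$$|\theta_i-\theta_i'|\max\{w,w'\}\le8h.$$

If $\theta_i=0$ or $\theta_i'=0$, this and (3.8) give $\|\theta_iu^i-\theta_i'u'^i\|\le8\sqrt m\,h$. Otherwise (3.7) applies, and

$$\begin{aligned}\|\theta_iu^i-\theta_i'u'^i\|&\le|\theta_i-\theta_i'|\,\|u^i\|+\|u^i-u'^i\|\\&\le8\sqrt m\,h+(L'+1)\big(h+\|z^{i-1}-z'^{\,i-1}\|\big).\end{aligned}$$

Proposition 2.2 gives $\|z^0-z'^0\|\le mh$. After $m$ steps we obtain $\|z^m-z'^m\|\le L_mh$, with $L_m$ depending only on $m$. □

By (3.3), $x\mapsto\sigma_m(\Pi(A,x))$ is already a Lipschitz retraction onto any $A\in\mathcal S_m(\varepsilon_m/12)$. To bring the constant close to 1, we average the projection and use $\sigma_m$ only for a small correction.

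THEOREM 3.2. *For each $m\ge1$ and $\lambda\in(0,1)$ there exist $\varepsilon>0$, $L<+\infty$, and a map $R:\mathcal S_m(\varepsilon)\times X\to X$ with the following properties.*

(i) *$R(A,x)\in A$, and $\|R(A,x)-u\|\le\lambda\,d(x,A)$ for all $u\in P_A(x)$.*

(ii) *$\|R(A,x)-R(A',x')\|\le(1+\lambda)\|x-x'\|+L\,d_H(A,A')$.*

*Proof.* Let $\varepsilon=\delta^2$, where $\delta\in(0,\frac12]$ and $12\delta^2\le\varepsilon_m$. The letter $c$ denotes constants that depend only on $m$. We prove the theorem with $\lambda$ replaced by $c\delta$ and with $L=c/\delta$. It then suffices to take $\delta$ small.

Let $k$ be the probability density on $\mathbb R^m$ proportional to $(1+\|\xi\|^2)^{-(m+3)/2}$. It has a finite second moment. For $t>0$, put $k_{x,t}(w):=t^{-m}k((w-x)/t)$. Since $\nabla\log k(\xi)=-(m+3)\xi/(1+\|\xi\|^2)$, we have

$$\|\nabla_xk_{x,t}(w)\|+|\partial_tk_{x,t}(w)|\le\frac ct\,k_{x,t}(w).\tag{3.9}$$

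Let $A\in\mathcal S_m(\varepsilon)$, write $d_A:=d(\cdot,A)$, and choose $u_A(w)\in P_A(w)$ for each $w$. Wherever $d_A^2$ is differentiable, and hence almost everywhere,

$$u_A(w)=w-\tfrac12\nabla d_A^2(w).\tag{3.10}$$

In particular, $u_A$ is measurable.

For $u\in P_A(w)$ and $u'\in P_A(w')$, add the inequalities (2.1) for the normals $w-u$ and $w'-u'$. This gives

$$\|u-u'\|^2\le\langle w-w',u-u'\rangle+\varepsilon\big(d_A(w)+d_A(w')\big)\|u-u'\|,$$

and so

$$\|u-u'\|\le\|w-w'\|+\varepsilon\big(d_A(w)+d_A(w')\big).\tag{3.11}$$

*Step 1: the averaged projection.* The function

$$Q_A(x,t):=\int u_A(w)k_{x,t}(w)\,dw$$

is continuously differentiable for $t>0$. Let $u\in P_A(x)$ and $t\ge\varepsilon d_A(x)$. By (3.11), $\|u_A(x+t\xi)-u\|\le2t(1+\|\xi\|)$. With $c_1:=2\int(1+\|\xi\|)k(\xi)\,d\xi$, it follows that

$$\int\|u_A(w)-u\|\,k_{x,t}(w)\,dw\le c_1t.\tag{3.12}$$

Since $\partial_tQ_A=\int(u_A-u)\,\partial_tk_{x,t}\,dw$, (3.9) and (3.12) give

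$$\|\partial_tQ_A(x,t)\|\le c\quad\text{for } t>0 \text{ with } t\ge\varepsilon d_A(x).\tag{3.13}$$

To estimate the derivative in $x$, fix a unit vector $e$ and put

$$\chi(w):=\inf_{w'}\big\{\langle e,u_A(w')\rangle+\varepsilon d_A(w')+\|w-w'\|\big\}.$$

The function $\chi$ is 1-Lipschitz, and therefore so is $x\mapsto\int\chi\,k_{x,t}\,dw$. By (3.11), $|\chi-\langle e,u_A\rangle|\le\varepsilon d_A$. For $x\notin A$ and $t=\delta d_A(x)$, (3.9) now gives

$$\|\nabla_x\langle e,Q_A\rangle(x,t)\|\le1+\frac{c\varepsilon}t\int d_A\,k_{x,t}\,dw\le1+c\delta.\tag{3.14}$$

Define $q_A(x):=Q_A(x,\delta d_A(x))$ for $x\notin A$, and $q_A(x):=x$ for $x\in A$. By (3.13) and (3.14), $q_A$ is locally $(1+c\delta)$-Lipschitz on $X\setminus A$. By (3.12) and Lemma 3.1, for all $x$ and all $u\in P_A(x)$,

$$\|q_A(x)-u\|\le c_1\delta d_A(x)\quad\text{and}\quad d(q_A(x),A)\le4c_1\varepsilon\delta d_A(x).\tag{3.15}$$

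*Step 2: the correction.* Put

$$\rho_A(x):=8c_1\varepsilon\delta d_A(x),\qquad G_A(x):=(A-q_A(x))\cap B[0,\rho_A(x)].$$

By (3.15), Lemma 3.2(a) applies to this intersection. Thus $G_A(x)\in\mathcal S_m(12\varepsilon)$, and we may define

$$R(A,x):=q_A(x)+\sigma_m(G_A(x)).$$

Then $R(A,x)\in A$ and $\|R(A,x)-u\|\le c\delta d_A(x)$ for all $u\in P_A(x)$. This is (i).

*Step 3: dependence on $x$.* Let $x,x'$ lie in a sufficiently small neighborhood of a point outside $A$. Write $t:=\delta d_A(x)$, $t':=\delta d_A(x')$, $q:=q_A(x)$, and $q':=q_A(x')$. Inequality (3.9) bounds the gradient of $\log k_{x,t}(w)$ in $(x,t)$, uniformly in $w$. Hence

$$|k_{x',t'}-k_{x,t}|\le\mu\,k_{x,t},\quad\text{where }\mu:=c\|x-x'\|/t\le1.$$

The function $g:=k_{x',t'}-(1-\mu)k_{x,t}$ therefore satisfies $0\le g\le2\mu k_{x,t}$ and $\int g\,dw=\mu$.

Let $z\in G_A(x)$, so that $a:=q+z\in A$. Let $\nu$ be the sum of the mass $1-\mu$ at $a$ and the image of $g\,dw$ under $u_A$. This is a probability measure on $A$, and its barycenter is

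$$(1-\mu)(q+z)+q'-(1-\mu)q=q'+(1-\mu)z.$$

By (3.12) and (3.15), $\int\|u_A-a\|\,k_{x,t}\,dw\le ct$. Lemma 3.1 then gives

$$d\big(q'+(1-\mu)z,A\big)\le4\varepsilon\int\|u_A-a\|\,g\,dw\le c\varepsilon\mu t.$$

Since $\|z\|\le c\varepsilon t$, we obtain $d(z,A-q')\le c\varepsilon\|x-x'\|$. Moreover,

$$d\big(z,B[0,\rho_A(x')]\big)\le|\rho_A(x)-\rho_A(x')|\le c\varepsilon\|x-x'\|.$$

By (3.1) and symmetry, $d_H(G_A(x),G_A(x'))\le c\varepsilon\|x-x'\|$. Theorem 3.1 and Step 1 now show that $R(A,\cdot)$ is locally $(1+c\delta)$-Lipschitz on $X\setminus A$. Consequently,

$$\|R(A,x)-R(A,x')\|\le(1+c\delta)\|x-x'\|\tag{3.16}$$

whenever the segment $[x,x']$ misses $A$.

If the segment contains a point $a\in A$, then (i) and (3.11) give $\|R(A,x)-a\|\le(1+c\delta)\|x-a\|$, and likewise for $x'$. Adding the two inequalities gives (3.16) again.

*Step 4: dependence on $A$.* Fix $x$, let $A'\in\mathcal S_m(\varepsilon)$, and put $h:=d_H(A,A')$. If $d_A(x)\le2h$, then (3.15) gives

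$$\|q_A(x)-q_{A'}(x)\|\le c\big(d_A(x)+d_{A'}(x)\big)\le ch.$$

Otherwise, put $t:=\delta d_A(x)$ and $t':=\delta d_{A'}(x)$. Both are at least $\varepsilon d_{A'}(x)$, so (3.13) gives $\|Q_{A'}(x,t)-Q_{A'}(x,t')\|\le c\delta h$. By (3.10) and integration by parts,

$$Q_A(x,t)-Q_{A'}(x,t)=\frac12\int(d_A^2-d_{A'}^2)\,\nabla_wk_{x,t}\,dw.$$

There is no boundary term, because $|d_A^2-d_{A'}^2|\le h(2d_A+h)$ grows at most linearly. By this bound and (3.9), the integral has norm at most $ch\,d_A(x)/t=ch/\delta$.

In both cases $\|q_A(x)-q_{A'}(x)\|\le ch/\delta$. It follows from (3.1) that $d_H(G_A(x),G_{A'}(x))\le ch/\delta$. Theorem 3.1 gives $\|R(A,x)-R(A',x)\|\le ch/\delta$, which together with (3.16) proves (ii). □

Next we pass to multifunctions, first locally and then globally.

THEOREM 3.3. *Let $S:\Omega\rightrightarrows X$ have closed values, and let $\bar x\in S(\bar p)$. Suppose that the following conditions hold.*

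(S1) *There are $\ell$ and neighborhoods $V$ of $\bar p$ and $U$ of $\bar x$ such that $d(x,S(p'))\le\ell\,d_\Omega(p,p')$ for all $p,p'\in V$ and $x\in S(p)\cap U$.*

(S2) *For each $\varepsilon>0$ there are neighborhoods $V$ of $\bar p$ and $U$ of $\bar x$ such that $S(p)$ is $\varepsilon$-subsmooth on $U$ for all $p\in V$.*

*Then for each $\lambda\in(0,1)$ there are $L$ and a map $r$, defined near $(\bar p,\bar x)$, such that $r(p,x)\in S(p)$ and (1.2) and (1.3) hold.*

*Proof.* Take $\varepsilon\le1$ and $R$ from Theorem 3.2. Choose $\rho>0$ and $V$ such that, with $U=B[\bar x,3\rho]$, condition (S1) holds and condition (S2) holds for $\varepsilon/12$. By (S1) we can shrink $V$ so that $d(\bar x,S(p))\le\rho/4$ for all $p\in V$.

By Lemma 3.2(a), the sets $A(p):=S(p)\cap B[\bar x,\rho]$ belong to $\mathcal S_m(\varepsilon)$ and satisfy

$$d_H(A(p),A(p'))\le18\ell\,d_\Omega(p,p').$$

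If $\|x-\bar x\|\le\rho/4$, then $P_{S(p)}(x)\subset B[\bar x,3\rho/4]$, and so $P_{S(p)}(x)=P_{A(p)}(x)$. Hence $r(p,x):=R(A(p),x)$ has the required properties. □

Taking $\Omega$ to be a single point gives the following corollary.

COROLLARY 3.1. *Let $A\subset X$ be closed and subsmooth at $\bar x$. For each $\lambda>0$ there are a neighborhood $U$ of $\bar x$ and a $(1+\lambda)$-Lipschitz map $r:U\to A$ that is the identity on $A\cap U$.*

THEOREM 3.4. *Let $\Omega$ be a bounded convex subset of a normed space. Let $S:\Omega\rightrightarrows X$ have nonempty closed values and be $\ell$-Lipschitz for $d_H$. Suppose that, for some $\rho>0$, every $S(p)$ is $(\varepsilon_m/12)$-subsmooth on every closed ball of radius $6\rho$. Then for any $p_0\in\Omega$ and $x_0\in S(p_0)$ there is a Lipschitz map $s:\Omega\to X$ with $s(p_0)=x_0$ and $s(p)\in S(p)$ for all $p$.*

*Proof.* By (3.3) and Theorem 3.1, the map $r(p,x):=\sigma_m(\Pi(S(p),x))$ is Lipschitz on $\{(p,x):d(x,S(p))\le\rho\}$. It satisfies $r(p,x)\in S(p)$, and $r(p,x)=x$ for $x\in S(p)$.

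Choose $n\ge1$ with $\ell\operatorname{diam}\Omega\le n\rho$. Put $s_0(p):=x_0$ and

$$s_j(p):=r\Big(p_0+\frac jn(p-p_0),\,s_{j-1}(p)\Big),\qquad j=1,\dots,n.$$

By induction, each argument lies in the domain of $r$ and each $s_j$ is Lipschitz. Take $s:=s_n$. □

*Remark* 3.1. If $A$ has reach at least $r_0$, then $\langle v,b-a\rangle\le\|v\|\,\|b-a\|^2/(2r_0)$ for all $a,b\in A$ and $v\in N(A,a)$ [6, 15]. Hence Theorem 3.4 applies to multifunctions with uniformly prox-regular values. Theorem 3.1 has no analogue in infinite dimensions, even for convex sets (cf. [3, Chapter 3]).

## 4. Lipschitz retractions for weak sharp minima.

We return to $(\mathrm{SIP}_p)$ under (P1) and (P2), with $S(p)$ as in section 1. The next lemma verifies the hypotheses of section 3. Its last part is a quantitative form of the equality of normal cones found in the proof of [22, Theorem 3.1].

LEMMA 4.1. *If $\bar x$ is a uniform local weak sharp minimum at $\bar p$, then $\operatorname{val}$ is Lipschitz near $\bar p$, and $S$ satisfies* (S1) *and* (S2).

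*Proof.* Take a neighborhood $V\times U$ of $(\bar p,\bar x)$ on which (1.1) holds and on which the data are $\ell$-Lipschitz in $p$.

Since $D$ is compact and the data are continuous, $\operatorname{val}$ is lower semicontinuous. Hence $\limsup_{p\to\bar p}\psi(p,\bar x)\le0$, and (1.1) gives $d(\bar x,S(p))\to0$ as $p\to\bar p$. We may thus assume that $S(p)\cap U\ne\emptyset$ for all $p\in V$. For $p,p'\in V$ and $x\in S(p)\cap U$,

$$0\le\eta\,d(x,S(p'))\le\psi(p',x)\le\operatorname{val}(p)-\operatorname{val}(p')+2\ell\,d_\Omega(p,p').$$

Interchanging $p$ and $p'$ shows that $\operatorname{val}$ is $2\ell$-Lipschitz on $V$. The same display then gives (S1), with constant $4\ell/\eta$.

Let $\varepsilon>0$. By (P1) and the compactness of $Y$, we can shrink $V$, and shrink $U$ to an open ball, so that the following holds. For $p\in V$, if $g$ is $f(p,\cdot)$ or one of the functions $\phi(p,\cdot,y)$, then $\|g'(x)-g'(x')\|\le\eta\varepsilon/2$ for all $x,x'\in U$.

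Let $a,b\in S(p)\cap U$ and $x_t:=a+t(b-a)$ with $t\in(0,1)$. The mean value theorem gives

$$g(x_t)\le(1-t)g(a)+tg(b)+\tfrac12\eta\varepsilon t\|b-a\|.$$

Hence $\psi(p,x_t)\le\eta\varepsilon t\|b-a\|$. By (1.1), there is $a_t\in S(p)$ with $\|a_t-x_t\|\le\varepsilon t\|b-a\|$. For $v\in\hat N(S(p),a)$ we have $\langle v,a_t-a\rangle\le o(t)$, and so

$$t\langle v,b-a\rangle\le o(t)+\varepsilon t\|v\|\,\|b-a\|.$$

Dividing by $t$ and letting $t\downarrow0$ gives (2.1) for Fréchet normals. Since $U$ is open, (S2) follows. □

THEOREM 4.1. *Let $\bar x\in S(\bar p)\cap\operatorname{int}D$. Under* (P1) *and* (P2), *the following two properties are equivalent.*

(i) *$\bar x$ is a uniform local weak sharp minimum at $\bar p$.*

(ii) *There exist $\eta'>0$ and a Lipschitz map $r$, defined on a neighborhood of $(\bar p,\bar x)$, such that*

$$r(p,x)\in S(p)\quad\text{and}\quad\eta'\|x-r(p,x)\|\le\psi(p,x).$$

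*Moreover, if* (i) *holds with constant $\eta$ and $\lambda\in(0,1)$, then* (ii) *holds with $\eta'=\eta/(1+\lambda)$ and with a map satisfying (1.2) and (1.3).*

*Proof.* (ii)⇒(i) holds because $d(x,S(p))\le\|x-r(p,x)\|$.

(i)⇒(ii). Lemma 4.1 and Theorem 3.3 give a map $r$ with $r(p,x)\in S(p)$ that satisfies (1.2) and (1.3). By (1.3) and (1.1),

$$\|x-r(p,x)\|\le(1+\lambda)d(x,S(p))\le\frac{1+\lambda}\eta\,\psi(p,x).\qquad\square$$

*Remark* 4.1. If $x_0\in S(p_0)$ and $(p_0,x_0)$ is close to $(\bar p,\bar x)$, then $p\mapsto r(p,x_0)$ is a Lipschitz selection of optimal solutions through $(p_0,x_0)$. Its domain and its Lipschitz bound $L$ do not depend on that point.

When every solution is a uniform weak sharp minimum, the selections are global.

THEOREM 4.2. *Assume* (P1) *and* (P2), *and let $\Omega$ be a compact convex subset of a normed space. Suppose that, for every $p\in\Omega$, we have $\emptyset\ne S(p)\subset\operatorname{int}D$ and each point of $S(p)$ is a uniform local weak sharp minimum at $p$. Then a Lipschitz selection of $S$, defined on all of $\Omega$, passes through each point of the graph of $S$.*

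*Proof.* By Lemma 4.1, $\operatorname{val}$ is continuous, so the graph of $S$ is compact. Cover it by finitely many open sets $V\times U$ on which (S1) holds and (S2) holds for $\varepsilon_m/12$. A Lebesgue number of this cover provides $\rho>0$ and $\ell$ such that, for every $a\in S(p)$:

- $S(p)$ is $(\varepsilon_m/12)$-subsmooth on $B[a,12\rho]$;
- $d(a,S(p'))\le\ell\|p-p'\|$ whenever $\|p-p'\|\le\rho$.

By the first property, $S(p)$ is $(\varepsilon_m/12)$-subsmooth on every closed ball of radius $6\rho$. By the second and by subdividing segments, $S$ is $\ell$-Lipschitz for $d_H$. Theorem 3.4 now applies. □

The following examples show the limits of these results. In each of them $D=B[0,2]$, and equations are written as pairs of real inequalities.

*Example* 4.1 ($\lambda=0$ is impossible). Let $f=0$, with no parameter and with the constraint $x_2=|x_1|^{3/2}$ in $\mathbb R^2$. The origin is a local weak sharp minimum with $\eta=1$. A nonexpansive map on a ball has a convex set of fixed points, so (1.2) fails for $\lambda=0$.

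By symmetry, a continuous selection of $P_S$ would send $(0,s)$ to the origin for small $s>0$. But the squared distance from $(0,s)$ to $(t,t^{3/2})$ is $s^2-2st^{3/2}+t^2+t^3$, which is less than $s^2$ for small $t>0$. Hence no continuous map satisfies (1.3) with $\lambda=0$.

*Example* 4.2 (uniformity is needed). Identify $\mathbb R^2$ with $\mathbb C$. Let $|p|\le1$ and $f=0$, and impose the polynomial constraints

$$x^2=p|p|^4,\qquad\pm\operatorname{Re}x\le|p|^2,\qquad\pm\operatorname{Im}x\le|p|^2.$$

Then $S(p)$ consists of the square roots of $p|p|^4$, and $S$ is Lipschitz. For each fixed $p$, every solution is a local sharp minimum. This follows from the equation when $p\ne0$ and from the inequalities when $p=0$. Yet $S$ has no continuous selection near $0$, since $p|p|^4$ has winding number one on circles about $0$.

*Example* 4.3 (smoothness in $x$ is needed). Let $f=0$, and consider the familiar equation $g(x)=p$ in $\mathbb C$, where $g(x)=x^2/|x|$ and $g(0)=0$ (cf. [11]). The map $g$ is Lipschitz. Halving the angle between $g(x)$ and $p$ shows that $d(x,g^{-1}(p))\le|g(x)-p|$, so (1.1) holds near $(0,0)$. Again there is no continuous selection near $p=0$.

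*Example* 4.4 (selections need not be differentiable). Minimize $x/2$ over $x\in\mathbb R$ subject to $\pm p-x\le0$, where $|p|\le1$. Here $S(p)=\{|p|\}$ and $\psi(p,x)=\frac12d(x,S(p))$.

## 5. Applications to calmness and Robinson stability.

In this section $X$ is any Banach space and $\phi$ satisfies (P1) and (P2), with $\phi'_x$ a norm-continuous Fréchet derivative. Put $\Phi(p,x):=\max_{y\in Y}[\phi(p,x,y)]_+$, and let $\bar x\in Z(\bar p)$. Following [7], the system is called *Robinson stable* at $(\bar p,\bar x)$ if, for some $\tau>0$,

$$d(x,Z(p))\le\tau\,\Phi(p,x)\quad\text{for all }(p,x)\text{ near }(\bar p,\bar x).\tag{5.1}$$

Robinson's constraint qualification [17] is sufficient for (5.1) but is not necessary. Although section 3 needs a finite dimension, the compactness of $Y$ allows us to apply it here.

THEOREM 5.1. *Under these assumptions, the following two properties are equivalent.*

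(i) *The system is Robinson stable at $(\bar p,\bar x)$.*

(ii) *There exist $\tau'>0$ and a Lipschitz map $r$, defined near $(\bar p,\bar x)$, such that $r(p,x)\in Z(p)$ and $\|x-r(p,x)\|\le\tau'\Phi(p,x)$.*

*The map can be chosen so that $r(p,x)-x$ always lies in one finite-dimensional subspace. If $X$ is Euclidean and $\lambda\in(0,1)$, it can be chosen to satisfy (1.2).*

*Proof.* (ii)⇒(i) is clear. Suppose that (i) holds. If $X$ is Euclidean, take $f=0$ and $D=B[\bar x,1]$. By (5.1), $P_{Z(p)}(x)\subset D$ for $(p,x)$ near $(\bar p,\bar x)$. Hence (1.1) holds, and Theorem 4.1 gives all the assertions.

In general, put $a(y):=\phi'_x(\bar p,\bar x,y)$. The set $a(Y)$ is norm compact. By the Arzelà–Ascoli theorem, the unit ball $B_X$ has a finite subset $F$ with the following property: each $h\in B_X$ admits $h'\in F$ such that

$$\max_{y\in Y}|\langle a(y),h'-h\rangle|\le\frac1{8\tau}.$$

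Let $E$ be the span of $F$. Choose a neighborhood $V\times U$ of $(\bar p,\bar x)$ on which (5.1) holds and $\|\phi'_x(p,x,y)-a(y)\|\le1/(16\tau)$ for all $y$.

Suppose that $p\in V$, $\beta>0$, $\Phi(p,x)\le\beta$, and $B[x,4\tau\beta]\subset U$. By (5.1), $x+2\tau\beta h\in Z(p)$ for some $h\in B_X$. Take the corresponding $h'\in F$ and put $x^+:=x+2\tau\beta h'$. The mean value theorem gives

$$\Phi(p,x^+)\le2\tau\beta\Big(\frac1{8\tau}+\frac2{16\tau}\Big)=\frac\beta2 .$$

Since $B[x^+,2\tau\beta]\subset U$, the step can be repeated with $x^+$ and $\beta/2$. The resulting sequence converges to a point of $Z(p)\cap(x+E)$ within $4\tau\beta$ of $x$. As $\Phi$ is continuous and vanishes at $(\bar p,\bar x)$, we conclude that

$$d\big(x,Z(p)\cap(x+E)\big)\le4\tau\,\Phi(p,x)\quad\text{for all }(p,x)\text{ near }(\bar p,\bar x).\tag{5.2}$$

Give $E$ a Euclidean norm. Consider the system $\phi(p,x+h,y)\le0$, $y\in Y$, with variable $h\in E$ and parameter $(p,x)$. It satisfies (P1) and (P2). By (5.2), applied at $x+h$, it is Robinson stable at $((\bar p,\bar x),0)$. Let $\tilde r$ be the map given by the Euclidean case. Then $r(p,x):=x+\tilde r((p,x),0)$ has the required properties. □

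*Remark* 5.1. The theorem includes constraints $g(p,x)\in K$, where $K$ is a closed convex cone in a Euclidean space and $g$ has the regularity required in (P1) and (P2). Take for $Y$ the intersection of the polar cone with the unit ball, and let $\phi(p,x,y)=\langle y,g(p,x)\rangle$. Then $\Phi(p,x)=d(g(p,x),K)$. Nonlinear semidefinite and second-order cone constraints are of this form.

Finally, suppose that there is no parameter, and consider the multifunction studied in [8, 22]:

$$M(g):=\{x\in X:\phi(x,y)\le-g(y)\text{ for all }y\in Y\},\qquad g\in C(Y).$$

It is *calm* at $(0,\bar x)$ if $d(x,M(0))\le\tau\|g\|$ for some $\tau$, all small $g$, and all $x\in M(g)$ near $\bar x$.

COROLLARY 5.1. *Let $X$ be Euclidean, let $\phi$ satisfy* (P1), *and let $\bar x\in M(0)$ and $\lambda\in(0,1)$. Then $M$ is calm at $(0,\bar x)$ if and only if there are $\tau>0$, a neighborhood $U$ of $\bar x$, and a $(1+\lambda)$-Lipschitz map $r:U\to M(0)$ such that*

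$$\|x-r(x)\|\le\tau\|g\|\quad\text{for all }g\in C(Y)\text{ and }x\in M(g)\cap U.$$

*Proof.* Sufficiency is clear. Conversely, calmness is equivalent to (5.1) by [22, (4.2)], and $\Phi(x)\le\|g\|$ for $x\in M(g)$. Theorem 5.1 therefore provides $r$. □
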